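# Beyond Locating the Changes: Background Knowledge Gives Polynomially Faster Differential Network Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge weights and node groups are often available when one estimates the difference of two Gaussian precision matrices. The KDiffNet estimator of Sekhon, Wang and Qi uses them, but its squared Frobenius error bound, $s\log p/n$ for $s$ changed entries, has the same order as bounds that use no knowledge. We give a polynomial-time estimator with a sharper oracle inequality, valid for all well-conditioned covariances and for any knowledge, right or wrong. Suppose that the weights locate the changes, and that each covariance row has squared norm $O(k^{-2\alpha})$ outside its $k$ nearest nodes. For large $s\le p$, we prove that the minimax risk has order $s\,n^{-\min\{1,\,8\alpha/(4\alpha+1)\}}$. If the distances are withheld and $\alpha\le1/2$, it has order $s(\log p/n)^{4\alpha/(2\alpha+1)}$, even when the changed entries are known. Knowledge therefore improves the rate by a power of $n$ for every $\alpha<1/2$.

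## 1 INTRODUCTION

Studies in genomics and neuroimaging often ask how the dependencies among many variables differ between two conditions. Samples are scarce, but outside information is plentiful. Brain regions have known positions, and genes belong to known pathways.

Sekhon, Wang and Qi (2022) encode such information as edge weights and node groups. Their main theorem gives KDiffNet the same rate as its knowledge-free predecessor DIFFEE (Wang et al., 2018), with a possibly better constant. It requires $\ell_q$-sparse covariance rows with $q<1$. They also note that no lower bound was known in the presence of knowledge. This leaves open whether knowledge can change the rate, and by how much.

We show that it can. KDiffNet uses knowledge to decide where the changes are. The same knowledge also describes the *background*, meaning the two covariance matrices, and this second use can be worth much more. Our estimator, MaskDiff, exploits both. The contributions are as follows.

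- **A sharper bound.** We replace $s\log p$ by a complexity that is never of larger order and equals $O(s)$ when the knowledge is accurate. Covariance sparsity is no longer assumed. The background enters through an explicit remainder, which knowledge reduces (Theorems 2.1 and 2.2, Corollary 2.3).
- **Minimax optimal.** We find the minimax rate, with no logarithmic gap, for every profile of covariance decay along a line and every $s\le p$ (Theorem 2.4). We also find the polynomially slower rate that holds when the distances are withheld (Theorem 2.5).
- **Safe and scalable.** MaskDiff adapts to the quality of the knowledge and chooses among several sources. It uses polylogarithmically many matrix products and eigendecompositions per source.

The paper is theoretical. All proofs are in the appendices.

## 2 METHOD: MaskDiff

### 2.1 Basics and the Earlier Bound

We observe independent samples from $N_p(\mu_c,\Sigma_c)$ and $N_p(\mu_d,\Sigma_d)$. The target is $\Delta=\Omega_d-\Omega_c$, where $\Omega_x=\Sigma_x^{-1}$. An orthogonal transformation removes each mean at the cost of one observation. We therefore assume $n$ centered observations per condition, with $n$ the smaller sample size.

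Put $L=\log(p\vee n)$ and $\log_+y=\max(\log y,0)$. We write $\|\cdot\|$ for the operator norm, and $A_S$ for the matrix $A$ with its entries outside $S$ set to zero. Our one standing condition is the following.

**(C-Spec)** The eigenvalues of $\Sigma_c$ and $\Sigma_d$ lie in $[1/M,M]$, for a known $M\ge3$.

It implies $\|\Delta\|\le M$. Constants $C,c>0$ depend only on $M$ unless stated otherwise.

Suppose that $\Delta$ consists of $s_E$ entries and $s_G$ groups. Theorem 2.1 and Corollary 2.2 of Sekhon et al. (2022) bound the squared error by a multiple of $\max(s_E,\epsilon^2s_G)\log p/n$ with high probability, where $\epsilon$ weights the group penalty. They assume bounds on $\ell_\infty$ operator norms, together with

$$\max_{x,i}\sum_l|\Sigma_{x,il}|^q\le c_0\tag{1}$$

for some $q<1$. Their proof needs $n\gtrsim c_0^{2/(1-q)}\log p$. It verifies only the entrywise constraint, which implies the group constraint when $\epsilon^2$ is of the order of the number of entries in the largest group. Some such factor is necessary, since a group has that order of free parameters. We therefore compare with $s\log p/n$, where $s$ counts all entries covered.

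### 2.2 Two Uses of Knowledge

As in KDiffNet, knowledge consists of a positive $p\times p$ weight matrix $W$ and $G\ge0$ disjoint node groups. A small weight marks a plausible edge. A node group $V$ defines the edge group $g=V\times V$. An *atom* is a single entry or an edge group.

**(1) Knowledge of the changes.** Let $\mathrm{rk}(e)\in\{1,\dots,p^2\}$ be the rank of entry $e$ by increasing weight, with ties broken lexicographically. A *pattern* $S$ is a disjoint union of a set $S_E$ of entries and $s_G$ edge groups. With $s=|S|\ge1$, define

$$K(S)=s+\sum_{e\in S_E}\log_+\frac{\mathrm{rk}(e)}{s}+s_G\log_+\frac Gs .$$

We always have $K(S)\le s\log(ep^2/s)$. If the entries of $S_E$ have ranks $O(s)$ and $s_G\log_+(G/s)=O(s)$, then $K(S)=O(s)$.

**(2) Knowledge of the background.** Let $N_k(i)$ be the $k$ columns of least weight in row $i$, or all columns if $k\ge p$. Define

$$\beta_k=\max_{x,i}\sum_{l\notin N_k(i)}\min\Big(\Sigma_{x,il}^2,\frac Ln\Big).$$

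This measures the part of a covariance row that neither the weights nor thresholding can find. It is nonincreasing in $k$, with $\beta_0\le M^2$ and $\beta_p=0$.

### 2.3 A Masked Estimating Function

A *mask* is a collection of sets $N_1,\dots,N_p\subseteq\{1,\dots,p\}$. Let $A^\perp$ be $A$ with the entries $(i,l)$, $l\in N_i$, set to zero. For sample covariances $\hat\Sigma_c,\hat\Sigma_d$, define

$$\Psi(B)=\hat\Sigma_cB\hat\Sigma_d-\hat\Sigma_c^\perp B(\hat\Sigma_d^\perp)^\top-\hat\Sigma_c+\hat\Sigma_d .$$

The two samples are independent and $\Sigma_c\Delta\Sigma_d=\Sigma_c-\Sigma_d$. Hence, for a fixed mask and fixed $B$,

$$\mathbb E\Psi(B)=\Sigma_c(B-\Delta)\Sigma_d-\Sigma_c^\perp B(\Sigma_d^\perp)^\top.\tag{2}$$

The bias is a product of two tails. We will see that each entry has variance $O(1/n+k/n^2)$ when $|N_i|\le k$. Thus $n$ neighbors per node can be kept at no cost in rate, far more than one would keep to estimate $\Sigma_x$ itself.

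### 2.4 Computing MaskDiff

The tuning parameters are a neighborhood size $k\ge0$, a radius $R$, a bias level $b\ge0$ and a pattern size $\bar s\ge1$. Split each sample into three parts of size $\lfloor n/3\rfloor$. Below, $C_v$ and then $C_\tau$ are fixed as sufficiently large constants.

**Mask.** Compute sample covariances $\tilde\Sigma_x$ from the first part. With $v=C_v\sqrt{L/n}$, set

$$N_i=N_k(i)\cup\{l:\max_x|\tilde\Sigma_{x,il}|>v\}.$$

**Batches.** Put $T=\lceil M^4\log n\rceil$ and $\rho_t=12(T-t+1)^2$. From the second part take disjoint batches of sizes $\lceil n/\rho_t\rceil$, $1\le t\le T$. They fit when $n\ge CL$, since their total is at most $\pi^2n/72+T$. Let $\Psi_t$ be computed from batch $t$.

**Thresholds.** Put $\sigma^2=1/n+(k\wedge R^2)/n^2$. For entries $e$, groups $g$ and atoms $a$, set

$$r_e=2+2\log_+\frac{\mathrm{rk}(e)}{\bar s},\qquad r_g=2+\log|g|+2\log_+\frac G{\bar s},$$

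$$\tau_{t,a}=C_\tau\rho_t^2\Big(\sigma\sqrt{|a|+r_a}+b\sqrt{|a|}\Big).$$

Let $\mathcal C_t=\{Z:\|Z_a\|_F\le\tau_{t,a}\text{ for all atoms }a\}$. Let $\mathcal S_t(Y)$ be $Y$ minus its Euclidean projection on $\mathcal C_t$. This is the proximal map of KDiffNet's edge-plus-group norm, with recalibrated weights.

**Iteration.** Start from $B_0=0$ and set

$$B_t=\Pi\Big(\mathcal S_t\big(B_{t-1}-M^{-2}\Psi_t(B_{t-1})\big)\Big).\tag{3}$$

The map $\Pi$ symmetrizes, clips the eigenvalues to $[-M,M]$, and projects on the Frobenius ball of radius $R$. The output is $B_T$.

Within a group, the projection on $\mathcal C_t$ rescales the block and then clips it entrywise, and sorting finds the scale. One run costs $O(p^3\log n+np^2)$ operations.

### 2.5 Meta Formulation

Suppose that $H\ge1$ sources of knowledge are available, each consisting of weights and groups. For every source, run (3) with each of $k,R,nb,\bar s$ ranging over the powers of two in $[1,2M^2p^2n]$. This gives $O(HL^4)$ candidates. Let $\hat\Delta$ be the candidate that minimizes the D-trace loss on the third part of the data:

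$$\mathcal L(B)=\tfrac12\langle B,\hat\Sigma_cB\hat\Sigma_d\rangle-\langle B,\hat\Sigma_c-\hat\Sigma_d\rangle .$$

### 2.6 Analysis of Error Bounds

**Theorem 2.1.** Assume (C-Spec) and $n\ge CL$. Fix any knowledge and any pattern $S$. If $R\ge\|\Delta\|_F$, $b\ge\beta_k$ and $s\le\bar s\le2s$, then

$$\mathbb E\|B_T-\Delta\|_F^2\le C\Big\{\|\Delta_{S^c}\|_F^2+K(S)\Big(\frac1n+\frac{k\wedge R^2}{n^2}\Big)+sb^2\Big\}.$$

The tuning parameters need not be known.

**Theorem 2.2.** Assume (C-Spec), $n\ge CL$ and $\log H\le n/2$. Then

$$\mathbb E\|\hat\Delta-\Delta\|_F^2\le C\min\Big\{\|\Delta_{S^c}\|_F^2+K(S)\Big(\frac1n+\frac{k\wedge\|\Delta\|_F^2}{n^2}\Big)+s\beta_k^2\Big\}+\frac{C\log(eHL)}n,$$

where the minimum is over sources, patterns $S$ and $0\le k\le p$.

Taking $k=0$ and using $\min(y^2,L/n)\le|y|^q(L/n)^{1-q/2}$ gives a direct comparison with KDiffNet.

**Corollary 2.3.** Suppose also that $H=1$, that $\Delta$ is supported on $S$, and that (1) holds for some $q\in[0,2]$. Then

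$$\mathbb E\|\hat\Delta-\Delta\|_F^2\le C\Big\{\frac{K(S)+\log(eL)}n+s\,c_0^2\Big(\frac Ln\Big)^{2-q}\Big\}.$$

Under KDiffNet's sample size condition, this is $O(sL/n)$ however wrong the knowledge is. With accurate knowledge, bounded $c_0$, $L^{2-q}\le n^{1-q}$ and $s\ge\log L$, it is $O(s/n)$. No $\ell_\infty$ operator norm bound is needed. We do need $\|\Sigma_x\|\le M$. This follows from (1) when $q<1$ and both $c_0$ and the variances are bounded, but is an extra condition when $c_0$ grows.

The larger gain comes from $k>0$. Let $\phi$ be a nonnegative, nonincreasing function. Define $\mathcal P(W,s,\phi)$ as the set of pairs satisfying (C-Spec) and two further conditions.

**(C-Loc)** $\Delta_e=0$ whenever $\mathrm{rk}(e)>s$.

**(C-Decay)** $\sum_{l\notin N_k(i)}\Sigma_{x,il}^2\le\phi(k)$ for all $x$, $i$ and $k\ge1$.

**Theorem 2.4 (distances known).** Let $n\ge CL$, and put

$$\psi=\min\Big\{1,\ \frac s{n^2},\ \min_{k\ge1}\Big(\frac k{n^2}+\phi(k)^2\Big)\Big\}.$$

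For every $W$ and $1\le s\le p^2$,

$$\inf_{\check\Delta}\sup_{\mathcal P(W,s,\phi)}\mathbb E\|\check\Delta-\Delta\|_F^2\le Cs\Big(\frac1n+\psi\Big).$$

The bound is attained by $B_T$ with suitable tuning, and by $\hat\Delta$ with $H=1$ when $s\ge\log L$. For $W_{ij}=1+|i-j|$ and every $1\le s\le p$, the reverse inequality holds with a constant $c$ in place of $C$.

Take $\phi(k)=c_0k^{-2\alpha}$ and $s\ge n^{2/(4\alpha+1)}$. The rate is then

$$s\,n^{-\min\{1,\ 8\alpha/(4\alpha+1)\}},\tag{4}$$

which equals the parametric rate $s/n$ exactly when $\alpha\ge1/4$. For example, covariances that decay like $\mathrm{distance}^{-\gamma}$ on a $D$-dimensional grid have $\alpha=\gamma/D-1/2$. The rows are guaranteed to satisfy (1) with $q<1$ and bounded $c_0$ only when $\alpha>1/2$.

**Theorem 2.5 (distances withheld).** Let $\phi(k)=c_0k^{-2\alpha}$ with $0<\alpha\le1/2$, and fix $\delta>0$. Suppose that $n\ge C\log^3p$ and $p^\delta n^{2/(2\alpha+1)}\le s\le p$. Then

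$$\inf_{\check\Delta}\ \sup_W\ \sup_{\mathcal P(W,s,\phi)}\mathbb E\|\check\Delta-\Delta\|_F^2\asymp s\Big(\frac{\log p}n\Big)^{4\alpha/(2\alpha+1)},$$

where $\check\Delta$ does not depend on $W$. The lower bound persists if $\check\Delta$ is told which $s$ entries may change. Here constants depend on $M,c_0,\alpha,\delta$.

At $\alpha=1/4$, for instance, MaskDiff has risk $O(s/n)$. Every estimator that knows only where the changes are has worst-case risk at least $cs(\log p/n)^{2/3}$.

### 2.7 Connecting to Relevant Studies

**Direct estimation.** The identity behind (2) and the loss $\mathcal L$ come from Zhao et al. (2014) and Yuan et al. (2017). Cai and Zhang (2021, Theorem 4.1) obtain $s\log p/n$ under (C-Spec), $\|\Delta\|_F=O(1)$ and $s\log p\lesssim n$. Zhao, Ma and Kolar (2024) give a minimax rate when $\Delta$ has bounded $\ell_1$ norm. Zhao, Wang and Kolar (2022) and Tugnait (2023) analyze group penalties. The choice $k=p$ in Theorem 2.2 recovers the rate of Cai and Zhang, in expectation and with $K(S)$ in place of $s\log p$, up to the selection term. None of these works uses knowledge of the background. In the setting of Theorem 2.5, no method that ignores it can attain (4).

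**Structured covariances.** Banding and masking are established tools for a single covariance matrix (Bickel and Levina, 2008; Levina and Vershynin, 2012). Bien (2016) bands along a known graph, and Hu and Negahban (2017) treat bandable precision matrices. These works estimate the matrix itself, whereas here it is a nuisance.

**Borrowed ideas.** A bias in product form, combined with undersmoothing, is familiar from semiparametric estimation (Robins et al., 2008; Newey and Robins, 2018). The thresholds $\alpha=1/4$ and $q=1$ are known for quadratic functionals (Bickel and Ritov, 1988; Cai and Low, 2005; Fan et al., 2015). Our lower bounds embed many such problems in one differential network. They use the usual sparse-mixture calculation (Collier et al., 2017), and are related to the bounds for one precision entry in Ren et al. (2015). Multistage sparse recovery with fresh samples appears in Agarwal et al. (2012) and Juditsky et al. (2020). Our thresholds follow the code-length penalties of Barron et al. (1999). Sekhon et al. (2022) proposed choosing a knowledge source by validation, without a guarantee for that choice.

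## 3 CONCLUSIONS

Knowledge can improve the rate of differential network estimation by a power of $n$, and one computable estimator realizes this gain without knowing how reliable the knowledge is. Our matching lower bounds concern $s\le p$ and classes in which the weights locate the changes. We have not shown that the logarithmic and group terms of $K(S)$ are optimal jointly with the background terms. That question and the sharp rate for $s\gg p$ remain open.

## A THEORETICAL ANALYSIS OF ERROR BOUNDS

### A.1 Useful Lemmas on the Estimating Function

Let $2\le r\le n$. For a random scalar, vector or matrix, write $\|X\|_{(r)}=(\mathbb E\|X\|_F^r)^{1/r}$. If $z$ is a standard Gaussian vector independent of $X$, and $\Gamma$ is a fixed matrix, then

$$\|X\|_{(r)}\le Cr^{-1/2}\|\langle z,X\rangle\|_{(r)},\qquad\|\Gamma z\|_{(r)}\le\|\Gamma\|_F+C\sqrt r\,\|\Gamma\|.\tag{5}$$

The first inequality holds because $\|N(0,1)\|_{(r)}\asymp\sqrt r$. The second is Gaussian concentration.

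**Lemma A.1.** Let $E=\hat\Sigma-\Sigma$ be computed from $n'\ge n/\rho$ observations, where $\rho\ge1$ and $\|\Sigma\|\le M$. For fixed matrices $A$ and $\Gamma$,

$$\|\langle A,E\rangle\|_{(r)}\le C\rho\sqrt{r/n}\,\|A\|_F,\qquad\|\Gamma\,\mathrm{vec}E\|_{(r)}\le C\rho n^{-1/2}\big(\|\Gamma\|_F+\sqrt r\|\Gamma\|\big).$$

*Proof.* We may symmetrize $A$. Then $\langle A,E\rangle$ has the law of $\sum_{j\le n'}\sum_l\lambda_l(z_{jl}^2-1)/n'$, where the $\lambda_l$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. Bernstein's inequality bounds its $L_r$ norm by $C\|A\|_F(\sqrt{r/n'}+r/n')$. Since $r\le n$, the first claim follows. For the second, use the first inequality of (5), then the first claim with $\mathrm{vec}A=\Gamma^\top z$, and then the second inequality of (5). ∎

Fix a mask and a symmetric $B$ with $\|B\|\le M$. Let $P_i$ be the coordinate projection on the complement of $N_i$, and put $B_{[ij]}=B-P_iBP_j$. This matrix retains only the entries of $B$ in rows $N_i$ or columns $N_j$. Hence

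$$\kappa:=\max_{i,j}\|B_{[ij]}\|_F^2\le\min\big(\|B\|_F^2,\ 2M^2\max_i|N_i|\big).\tag{6}$$

Put $\sigma_\kappa=n^{-1/2}+\sqrt\kappa/n$. Let $\beta\le M^2$ be the largest squared row norm of $\Sigma_c^\perp$ and $\Sigma_d^\perp$.

**Lemma A.2.** Let $\Psi=\Psi(B)$ be computed from at least $n/\rho$ observations per condition.

(a) For every fixed matrix $V$,

$$\|\langle V,\Psi-\mathbb E\Psi\rangle\|_{(r)}\le C\rho^2\sqrt r\Big\{\sigma_\kappa\|V\|_F+\frac{\|V\Sigma_d^\perp\|_F+\|V^\top\Sigma_c^\perp\|_F}{\sqrt n}\Big\}.$$

(b) For every atom $a$,

$$\big\|\big(\Psi-\Sigma_c(B-\Delta)\Sigma_d\big)_a\big\|_{(r)}\le C\rho^2\big\{\sigma_\kappa\sqrt{|a|+r}+\beta\sqrt{|a|}\big\}.$$

*Proof.* (a) Write $E_x=\hat\Sigma_x-\Sigma_x$. Then $\Psi-\mathbb E\Psi$ is the sum of a term linear in $E_c$, a term linear in $E_d$, and

$$Q=E_cBE_d-E_c^\perp B(E_d^\perp)^\top.$$

The inner product of $V$ with the first term is

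$$\big\langle E_c,\ V\Sigma_dB-(V\Sigma_d^\perp B)^\perp-V\big\rangle .$$

By Lemma A.1, its $L_r$ norm is at most $C\rho\sqrt{r/n}\,(\|V\|_F+\|V\Sigma_d^\perp\|_F)$. The second term is handled in the same way after transposing.

The entry $Q_{ij}$ is the bilinear form $B_{[ij]}$ evaluated at row $i$ of $E_c$ and row $j$ of $E_d$. Thus $\langle V,Q\rangle=(\mathrm{vec}E_c)^\top\Gamma\,\mathrm{vec}E_d$, where $\Gamma$ has blocks $V_{ij}B_{[ij]}$. Since $\|B_{[ij]}\|\le2M$,

$$\|\Gamma\|_F\le\sqrt\kappa\,\|V\|_F,\qquad\|\Gamma\|\le2M\|V\|_F.$$

Apply the first bound of Lemma A.1 conditionally on $E_d$, and then the second bound. This gives

$$\|\langle V,Q\rangle\|_{(r)}\le C\rho^2\sqrt r\,\frac{\sqrt\kappa+\sqrt r}n\|V\|_F\le C\rho^2\sqrt r\,\sigma_\kappa\|V\|_F .$$

(b) The atom is an $m\times m$ block, with $m=\sqrt{|a|}$. Let $V$ be standard Gaussian on $a$, zero elsewhere, and independent of the data. By (5) and part (a),

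$$\|(\Psi-\mathbb E\Psi)_a\|_{(r)}\le C\rho^2\Big\{\sigma_\kappa(m+\sqrt r)+\frac{\|V\Sigma_d^\perp\|_{(r)}+\|V^\top\Sigma_c^\perp\|_{(r)}}{\sqrt n}\Big\}.$$

The linear map $V\mapsto V\Sigma_d^\perp$ involves only $m$ rows of $\Sigma_d^\perp$. It has Hilbert–Schmidt norm at most $m\sqrt\beta$ and operator norm at most $\sqrt{m\beta}$. The same holds for the other map. By (5), the last fraction is at most

$$Cm\sqrt{\beta/n}+C\sqrt{m\beta\cdot r/n}\le C\big(m\sigma_\kappa+m\beta+r/n\big),$$

and $r/n\le\sigma_\kappa\sqrt r$. Finally, each entry of the bias in (2) is at most $M\beta$ in absolute value, so its norm on $a$ is at most $Mm\beta$. ∎

### A.2 A Deterministic Bound for the Proximal Map

We drop the index $t$ in this subsection. The map $\mathcal S$ is the identity minus a projection on a closed convex set, so it is 1-Lipschitz in Frobenius norm. A sum over $a\in S$ runs over the atoms that make up the pattern $S$.

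**Lemma A.3.** If $D$ is supported on $S$ and $\xi\in\frac12\mathcal C$, then $\|\mathcal S(D+\xi)-D\|_F^2\le3\sum_{a\in S}\tau_a^2$.

*Proof.* The error is $\xi-Z$, where $Z$ is the projection of $D+\xi$ on $\mathcal C$. On any atom $a$ it has norm at most $3\tau_a/2$. The projection acts separately on each group and on each ungrouped entry. This settles the groups of $S$ and the ungrouped entries of $S_E$. The error vanishes at all other ungrouped entries.

Let $g$ be any remaining group, and put $\omega=\sum_{e\in S_E\cap g}\tau_e^2$. If $\omega\ge\frac34\tau_g^2$, the squared error on $g$ is at most $\frac94\tau_g^2\le3\omega$.

Otherwise, clip $(D+\xi)_g$ entrywise at the levels $\tau_e$. The result equals $\xi$ on $g\setminus S_E$ and has squared norm at most $\omega+\tau_g^2/4\le\tau_g^2$. It satisfies the group constraint, so it is $Z_g$. The squared error on $g$ is then at most $\frac94\omega$. ∎

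### A.3 Proof of Theorem 2.1

**The mask.** Apply Lemma A.1 with $r=6L$, Markov's inequality and a union bound. For large $C_v$, the event

$$\mathcal E=\Big\{\max_{x,i,l}|\tilde\Sigma_{x,il}-\Sigma_{x,il}|\le v/2\Big\}$$

fails with probability at most $2e^{-4L}$. The squared loss never exceeds $4M^2p$, so this failure contributes at most $C/n$. We now condition on a first part of the data in $\mathcal E$.

Entries outside the mask satisfy $|\Sigma_{x,il}|\le3v/2$. Hence $\beta\le C\beta_k\le Cb$. An index added by thresholding has $|\Sigma_{x,il}|>v/2$ for some $x$. Each row of $\Sigma_x$ has norm at most $M$, so $|N_i|\le k+8M^2/v^2\le k+Cn$. By (6), every iterate satisfies $\sigma_\kappa\le C\sigma$.

**The noise in one step.** Put $U=B_{t-1}-\Delta$ and

$$\xi=-M^{-2}\big(\Psi_t(B_{t-1})-\Sigma_cU\Sigma_d\big).$$

Condition also on the earlier batches. We have $2\le r_a\le2+4\log p\le n$. For large $C_\tau$, Lemma A.2(b) gives $\|\xi_a\|_{(r_a)}\le\tau_{t,a}/(2e)$ for every atom.

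Form $\xi'$ from $\xi$ by setting to zero every atom with $\|\xi_a\|_F>\tau_{t,a}/2$. Then $\xi'\in\frac12\mathcal C_t$, and

$$\mathbb E\|\xi-\xi'\|_F^2\le\sum_a\mathbb E\big[\|\xi_a\|_F^2\,\mathbf 1\{\|\xi_a\|_F>\tau_{t,a}/2\}\big]\le\sum_a\tau_{t,a}^2e^{-r_a}.$$

The quantity $(|a|+r_a)e^{-r_a}$ is at most $C\min\{1,(\bar s/j)^{3/2}\}$ for the entry of rank $j$. For a group it is at most $C\min(1,\bar s/G)$. Its sum over all atoms is therefore at most $C\bar s$. Also $\sum_{a\in S}(|a|+r_a)\le CK(S)$, because $\bar s\ge s$.

Writing $\mathcal D^2=\sigma^2K(S)+sb^2$, we conclude that

$$\mathbb E\|\xi-\xi'\|_F^2+\sum_{a\in S}\tau_{t,a}^2\le C\rho_t^4\mathcal D^2.\tag{7}$$

**Contraction.** The argument of $\mathcal S_t$ in (3) is

$$Y=\Delta+\big(U-M^{-2}\Sigma_cU\Sigma_d\big)+\xi.$$

The map $U\mapsto U-M^{-2}\Sigma_cU\Sigma_d$ is self-adjoint, with eigenvalues in $[0,\theta]$ for $\theta=1-M^{-4}$. Each operation in $\Pi$ is a projection on a convex set containing $\Delta$, so it cannot increase the distance to $\Delta$. Comparing $Y$ with $\Delta_S+\xi'$ and applying Lemma A.3 gives

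$$\|B_t-\Delta\|_F\le\theta\|U\|_F+2\|\Delta_{S^c}\|_F+\|\xi-\xi'\|_F+\Big(3\sum_{a\in S}\tau_{t,a}^2\Big)^{1/2}.$$

Take $L_2$ norms, use (7), and iterate:

$$\|B_T-\Delta\|_{(2)}\le\theta^T\|\Delta\|_F+C\sum_{j\ge0}\theta^j\big(\|\Delta_{S^c}\|_F+(j+1)^4\mathcal D\big).$$

The series converges. Moreover $\theta^T\le1/n$ and $\|\Delta\|_F^2\le\|\Delta_{S^c}\|_F^2+M^2s$, so the first term is absorbed. ∎

### A.4 Proof of Theorem 2.2

Condition on the candidates $B^1,\dots,B^J$. Put $U_j=B^j-\Delta$, $y_j=\|U_j\|_F$ and $\sigma_0=n^{-1/2}+\|\Delta\|_F/n$. Let $\Psi$ be computed from the third part with every $N_i=\{1,\dots,p\}$. Expanding the quadratic loss gives

$$\mathcal L(B^j)-\mathcal L(\Delta)=\Big\langle U_j,\Psi\Big(\frac{B^j+\Delta}2\Big)\Big\rangle=\tfrac12\langle U_j,\Sigma_cU_j\Sigma_d\rangle+Z_j ,$$

where $Z_j$ is centered. The first term on the right lies between $y_j^2/(2M^2)$ and $M^2y_j^2/2$.

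Lemma A.2(a) and (6) give $\|Z_j\|_{(r)}\le C\sqrt r\,y_j(\sigma_0+y_j/n)$. Therefore, with $0/0=0$,

$$\zeta=\max_j\frac{|Z_j|}{y_j(\sigma_0+y_j/n)}\quad\text{satisfies}\quad\|\zeta\|_{(r)}\le CJ^{1/r}\sqrt r .$$

Our assumptions ensure $2+\log J\le n$. Taking $r=2+\log J$ gives $\mathbb E\zeta^2\le C\log(eJ)$. Taking $r=n$ gives

$$\mathbb P\big(\zeta>n/(8M^2)\big)\le(C/\sqrt n)^n\le e^{-3L},$$

and this event contributes at most $C/n$ to the risk.

Outside that event, the selected index $\hat\jmath$ satisfies, for every $j$,

$$\frac{3}{8M^2}y_{\hat\jmath}^2-\zeta\sigma_0y_{\hat\jmath}\le M^2y_j^2+\zeta\sigma_0y_j.$$

Hence $y_{\hat\jmath}^2\le C(y_j^2+\zeta^2\sigma_0^2)$. Taking expectations,

$$\mathbb E\|\hat\Delta-\Delta\|_F^2\le C\min_j\mathbb E\|B^j-\Delta\|_F^2+C\log(eJ)\Big(\frac1n+\frac{\|\Delta\|_F^2}{n^2}\Big).$$

Since $\log(eJ)\le n$, the part involving $\|\Delta\|_F^2$ is at most $C(\|\Delta_{S^c}\|_F^2+s)/n$ for every $S$.

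Finally, round $k$, $\|\Delta\|_F$, $n\beta_k$ and $s$ up to the grid, and apply Theorem 2.1. Rounding changes the bound by a constant factor and an additive $CK(S)/n^2$. ∎

## B PROOFS OF THE MINIMAX RATES

### B.1 A Family of Hard Backgrounds

Choose disjoint sets of *targets* $\mathcal T$ and *donors* in $\{1,\dots,s\}$, where $s\le p$. Give each target a pool of $w$ donors, divided into $m$ cells of equal size. Require each donor to lie in at most $w$ pools.

Let $\nu_i$ be the law of a vector with one uniformly placed entry $\pm h$ in each cell of target $i$. All positions and signs are independent. Its squared norm is $\gamma=mh^2$. Draw independent vectors $u_i\sim\frac12\delta_0+\frac12\nu_i$. With $\mathbf e_i$ the $i$th basis vector, set

$$A=\sum_{i\in\mathcal T}\big(u_i\mathbf e_i^\top+\mathbf e_iu_i^\top\big),\qquad\Omega_x=D_x-A .$$

Here $D_c$ and $D_d$ are diagonal. At donors they equal $1$ and $2$, respectively. At targets their entries are independent and uniform on $[1,2]$. Elsewhere both equal $1$. Thus $\Delta=D_d-D_c$ is supported on the first $s$ diagonal entries.

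Let $\mathcal A$ be the event that each row of $A$ has at most $4m$ nonzero entries and $\|A\|^2\le C_1\gamma$. The universal constant $C_1\ge1$ is fixed in the proof below. We assume

$$p\ge4,\qquad m\ge\log p,\qquad C_1\gamma\le\frac1{64},\qquad\frac{m^2}w\big(\cosh(10nh^2)-1\big)\le\frac12.\tag{8}$$

On $\mathcal A$, the eigenvalues of $\Omega_x$ lie in $[7/8,17/8]$, so (C-Spec) holds. Also $\Sigma_x=\sum_{j\ge0}(D_x^{-1}A)^jD_x^{-1}$, and the $j$th term vanishes beyond distance $j$ in the graph of $A$. Consequently, for all $j\ge0$,

$$\sum_{l:\ \mathrm{dist}(i,l)>j}\Sigma_{x,il}^2\le\Big(\frac{\|A\|^{j+1}}{1-\|A\|}\Big)^2\le4(C_1\gamma)^{j+1}.\tag{9}$$

**Lemma B.1.** Under (8), every estimator satisfies

$$\sup\ \mathbb E\sum_{i\in\mathcal T}(\check\Delta_{ii}-\Delta_{ii})^2\ge c|\mathcal T|\gamma^2,$$

where the supremum is over the pairs above for which $\mathcal A$ holds.

*Proof.* **Isolating one target.** Let $A^{(i)}$ be $A$ with $u_i$ replaced by zero. Let $\mathcal A_i$ be the event that its rows have at most $3m$ nonzero entries and $\|A^{(i)}\|\le(\sqrt{C_1}-1)\sqrt\gamma$. This event implies $\mathcal A$. It is independent of $u_i$ and of the diagonal entries.

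A donor's degree is binomial with mean at most $m/2$. By Chernoff's bound, the degree condition fails with probability at most $p\,2^{-3m}\le1/4$.

We next use Bandeira and van Handel (2016, Theorem 1.1 and Corollary 3.2). They show that a symmetric $p\times p$ matrix with fixed magnitudes $h_{jl}$ and independent uniform signs has expected operator norm at most

$$C\Big\{\max_j\Big(\sum_lh_{jl}^2\Big)^{1/2}+\max_{j,l}h_{jl}\sqrt{\log p}\Big\},$$

with $C$ universal. Given a support that meets the degree condition, this is at most $C\sqrt\gamma$. Markov's inequality gives $\mathbb P(\mathcal A_i)\ge1/2$ for a large universal $C_1$.

The supremum in the lemma is at least $\sum_i\mathbb E[\mathbf 1_{\mathcal A_i}(\check\Delta_{ii}-\Delta_{ii})^2]$. Fix $i$. Condition on $A^{(i)}$, with $\mathcal A_i$ holding, and on all diagonal entries except those at $i$. It suffices to bound the conditional Bayes risk below by $c\gamma^2$.

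**Changing variables.** Write $u=u_i$. Let $\Lambda_x$ be $\Omega_x$ with row and column $i$ deleted. It is now fixed, and

$$\|\Lambda_x^{-1}\|\le8/7,\qquad\|\Lambda_x^{-1}-\mathrm{diag}(\Lambda_x)^{-1}\|\le1/7 .$$

Put $t_x=D_{x,ii}-u^\top\Lambda_x^{-1}u$. Since $0\le u^\top\Lambda_x^{-1}u\le1/2$, the conditional density of $(t_c,t_d)$ given $u$ equals one on $[1,3/2]^2$. This square therefore has probability $1/4$. Conditioning on any point of it leaves the prior of $u$ unchanged. We condition on such a point.

We have

$$\Delta_{ii}=t_d-t_c-u^\top(\Lambda_c^{-1}-\Lambda_d^{-1})u.$$

The quadratic form vanishes when $u=0$. When $u\sim\nu_i$, the vector is supported on donors, so the form is at least $(1-\frac12-\frac27)\gamma\ge\gamma/5$. The two halves of the prior thus give values of $\Delta_{ii}$ separated by $\gamma/5$.

**Comparing the two halves.** In condition $x$, coordinate $i$ of an observation is $y\sim N(0,1/t_x)$, whatever the value of $u$. Given $y$, the other coordinates have law $N(\Lambda_x^{-1}uy,\Lambda_x^{-1})$.

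Let $Y_x$ be the sum of $y^2$ over sample $x$. By Markov's inequality, $Y_c+Y_d\le8n$ with probability at least $3/4$. Condition on values of $y$ for which this holds. A sufficient statistic for $u$ then has law

$$N(\Gamma u,\Gamma),\qquad\Gamma=Y_c\Lambda_c^{-1}+Y_d\Lambda_d^{-1}\preceq10nI.$$

It can be simulated from an observation of $N(u,I/(10n))$, by adding independent Gaussian noise and multiplying by $\Gamma$.

In this isotropic experiment, the $\chi^2$ divergence of the $\nu_i$-mixture from the law at $u=0$ satisfies

$$1+\chi^2=\mathbb E\,e^{10n\langle u,u'\rangle}=\Big[1+\frac mw\big(\cosh(10nh^2)-1\big)\Big]^m\le e^{1/2},$$

where $u,u'\sim\nu_i$ are independent. The total variation distance is therefore at most $1/2$, and every test between the two halves errs with probability at least $1/4$. Thresholding $\check\Delta_{ii}$ at $t_d-t_c-\gamma/10$ shows that the conditional risk is at least $\gamma^2/400$. Averaging over the conditioning proves the lemma. ∎

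### B.2 Proof of Theorem 2.4

**Upper bound.** Let $S$ consist of the entries of ranks $1,\dots,s$, so that $K(S)=s$. Apply Theorem 2.1 with $\bar s=s$ and $R=M\sqrt s$. The choices $(k,b)=(0,M^2)$, $(p,0)$ and $(k,\phi(k))$ give the three terms of $\psi$. The claim for $\hat\Delta$ follows in the same way from Theorem 2.2.

**The term $s/n$.** For $W_{ij}=1+|i-j|$, (C-Loc) permits exactly the first $s$ diagonal entries to change. Take $\Omega_c=I$. Let $\Omega_d$ be diagonal, with its first $s$ entries in $\{1,1+n^{-1/2}\}$ and the others equal to one. These pairs belong to the class. Changing one entry gives a bounded Kullback–Leibler divergence between the samples, at most $1/4$. Assouad's lemma gives the lower bound $cs/n$.

**The term $s\psi$.** Let $k_*$ be the largest integer $k\in[1,s\wedge n^2]$ with $k/n^2\le\phi(k)^2$, or zero if there is none. Either $k_*=s\wedge n^2$, or the inequality fails at $k_*+1$. In both cases $\psi\le2(k_*+1)/n^2$. If $k_*\le n$, the bound $cs/n$ suffices, so assume $k_*>n$.

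Put $m=w=\lfloor k_*/4\rfloor$. Form $\lfloor s/(2m)\rfloor$ consecutive blocks, each containing $m$ targets and $m$ donors. A target's pool consists of the donors in its block. Then $|\mathcal T|\ge s/4$.

Set $h^2=\varepsilon/(n\sqrt m)$, so that $\gamma=\varepsilon\sqrt m/n\le\varepsilon$. Conditions (8) hold for a small universal $\varepsilon$, because $m\ge n/5\ge\log p$ and

$$m\big(\cosh(10\varepsilon/\sqrt m)-1\big)\le100\varepsilon^2.$$

It remains to check (C-Decay) on $\mathcal A$. The covariances are block diagonal. For $k\ge4m$, the set $N_k(i)$ contains the block of $i$, so the tail is zero. For $1\le k<4m$, it contains $i$, and (9) bounds the tail by

$$4C_1\gamma\le\sqrt{k_*}/n\le\phi(k_*)\le\phi(k),$$

provided $4C_1\varepsilon\le1$. Lemma B.1 now gives the lower bound $csm/n^2\ge cs\psi$. ∎

### B.3 Proof of Theorem 2.5

The assumptions imply $p\ge n$, so $L=\log p$.

**Upper bound.** The quantity $\beta_0$ does not depend on the weights given to the algorithm. Uniformly over $W$,

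$$\beta_0\le\min_{k\ge1}\big(kL/n+c_0k^{-2\alpha}\big)\le C(L/n)^{2\alpha/(2\alpha+1)}.$$

Apply Theorem 2.1 with constant weights, $k=0$, $\bar s=s$, $R=M\sqrt s$, and $b$ equal to this bound. Since $K(S)\le CsL$ and $4\alpha/(2\alpha+1)\le1$, the claim follows.

**Lower bound.** Set

$$m=\big\lceil(n/L)^{1/(2\alpha+1)}\big\rceil,\qquad w=m\lfloor s/(2m)\rfloor,\qquad h^2=\varepsilon L/n.$$

Take $w$ targets and $w$ donors, with every donor in every pool. We have $w\ge s/4$ and $m\ge(n/L)^{1/2}\ge L$. Also

$$\varepsilon(L/n)^{2\alpha/(2\alpha+1)}\le\gamma\le4\varepsilon m^{-2\alpha},\qquad\frac{m^2}w\cosh(10nh^2)\le16p^{10\varepsilon-\delta}.$$

Thus (8) holds when $\varepsilon\le\delta/20$ is small and the constant in $n\ge C\log^3p$ is large.

For each $A$, define $W_{il}=1+\mathrm{dist}(i,l)$ in the graph of $A$, using distance $p$ for disconnected nodes. For all these weights, (C-Loc) permits the same $s$ diagonal entries to change. Revealing those entries therefore gives no information.

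On $\mathcal A$, a ball of radius $j$ has at most $(5m)^j$ nodes. If $(5m)^j\le k<(5m)^{j+1}$, then $N_k(i)$ contains the ball of radius $j$ around $i$. By (9), the tail is at most

$$4(C_1\gamma)^{j+1}\le4(20C_1\varepsilon)^{j+1}(5m)^{-2\alpha(j+1)}\le c_0k^{-2\alpha},$$

provided $20C_1\varepsilon\le\min(1,c_0/4)$. Every pair in $\mathcal A$ thus belongs to $\mathcal P(W,s,\phi)$ for its own $W$. Lemma B.1 gives the lower bound

$$cs\gamma^2\ge cs(L/n)^{4\alpha/(2\alpha+1)}.\qquad∎$$

**Remark.** The hard pairs differ only on the diagonal, but a rotation produces equally hard pairs that differ only in edges. Replace $(\Sigma_c,\Sigma_d)$ by $\mathrm{diag}(\Sigma_c,\Sigma_d)$ and $\mathrm{diag}(\Sigma_d,\Sigma_c)$, and conjugate both by $2^{-1/2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}$. The new differential network is $\begin{pmatrix}0&\Delta\\\Delta&0\end{pmatrix}$. The new data are equivalent to $2n$ observations from each original condition, and the eigenvalue bounds are unchanged. The tail of a new row outside $k$ nodes and their copies is the average of the two original tails.
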